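# The Exact Convergence Condition of the Projection Algorithm for Generalized Strongly Nonlinear Quasi-complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the projection algorithm for the generalized strongly nonlinear quasi-complementarity problem in a Hilbert space. The mapping $T$ is strongly monotone and H-Lipschitz continuous with respect to $g-m$. The mapping $A$, whose compact values need not be convex, and the shift $m$ are Lipschitz continuous with respect to $g$. For each step size $\rho$ we give an explicit number $q(\rho)$ such that the algorithm converges for all problems with the given constants if and only if $q(\rho)<1$. If no monotonicity is required of $m$, or if $\rho$ satisfies a further explicit inequality, then $q(\rho)$ is also the exact worst-case linear rate. This contains the main theorem of Zeng and Yang.

**Key words** quasi-complementarity problem; closed convex cone; projection algorithm; H-Lipschitz continuous mapping; worst-case rate; Zames–Falb multiplier

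## 1 Introduction

Complementarity theory goes back to Lemke [1] and to Cottle and Dantzig [2]. Problems in which the cone moves with the unknown, $K(x)=m(x)+K$, were treated iteratively by Pang [3], Noor [4], Chang and Huang [5], and Li and Ding [6]. Zeng and Yang [7] studied the projection algorithm of [6] when $T$ is strongly monotone with respect to $g-m$ and $m$ is strongly monotone with respect to $g$. Let $\alpha,\beta$ be the monotonicity and Lipschitz constants of $T$, and let $\mu,\gamma$ be the Lipschitz constants of $m,A$. Their condition forces
$$\mu<1-\sqrt{1-\alpha^2/\beta^2}.\tag{1.1}$$

For single-valued mappings that are strongly monotone in the usual sense, (1.1) is the condition of Noor and Oettli [8], and it is still used for projection methods [9]. Nesterov and Scrimali [10] reached $\mu<\alpha/\beta$ by solving a variational inequality at each step; see also Wachsmuth [11] and Jardim, Sagastizábal and Solodov [12]. The closest recent work is that of Adly, Cojocaru and Le [13], who assume, like [7], monotonicity with respect to $I-m$. Their convergence theorem needs no smallness of $\mu$, but it concerns single-valued mappings and an algorithm that inverts $I-m$ at every step.

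In this paper we keep the problem, the algorithm and the type of monotonicity used in [7], and we find the necessary and sufficient condition on the constants for convergence. For example, if $m$ is merely Lipschitz continuous, the condition is
$$\sqrt{1-2\rho\alpha+\rho^2\beta^2}+\rho(\beta\mu+\gamma)<1,$$
and the left side is the exact worst-case rate. A suitable $\rho$ then exists precisely when $\beta\mu+\gamma<\alpha$. We also determine exactly how much monotonicity of $m$ enlarges the region of convergence.

The proof estimates the whole sequence of iterates at once. It uses the integral quadratic constraints and the continuation argument of Megretski and Rantzer [14], together with multipliers of Zames–Falb type [15] in their weighted form [16–18]. Such tools were applied to monotone operators in [19], and they were used in [20] to construct projected minimization methods that retain unconstrained rate bounds. What is new here is an explicit pair of multipliers which gives the exact condition in the presence of a moving cone and a nonconvex set-valued term.

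## 2 Preliminaries

Let $H$ be a real Hilbert space, $C(H)$ the family of its nonempty compact subsets, and $d_H$ the Hausdorff metric. Let $K\subset H$ be a closed convex cone and $K^*=\{u:(u,y)\ge0\text{ for all }y\in K\}$. Let $D\subset H$, $g:D\to H$, $m:D\to K$ and $T,A:D\to C(H)$, with $K\subset g(D)$. Write $z(x)=g(x)-m(x)$.

The problem of [6, 7] is to find $x^*\in D$, $u^*\in T(x^*)$ and $v^*\in A(x^*)$ such that
$$z(x^*)\in K,\qquad u^*+v^*\in K^*,\qquad (z(x^*),u^*+v^*)=0.\tag{2.1}$$
Here we have used $(m(x)+K)^*=K^*$, which holds because $m(x)\in K$.

**Definition 2.1** Let $0<\alpha\le\beta$, $\gamma\ge0$ and $|\lambda|\le\mu$. The problem is *of class* $(\alpha,\beta,\gamma,\lambda,\mu)$ if, for all $x,y\in D$, $u\in T(x)$ and $u'\in T(y)$,

(1) $(u-u',z(x)-z(y))\ge\alpha\|z(x)-z(y)\|^2$ and $d_H(T(x),T(y))\le\beta\|z(x)-z(y)\|$;

(2) $d_H(A(x),A(y))\le\gamma\|g(x)-g(y)\|$;

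(3) $\|m(x)-m(y)\|\le\mu\|g(x)-g(y)\|$ and $(m(x)-m(y),g(x)-g(y))\ge\lambda\|g(x)-g(y)\|^2$.

The choice $\lambda=-\mu$ imposes no monotonicity on $m$.

**Definition 2.2** Put $\alpha'=\sqrt{\beta^2-\alpha^2}$, $\lambda'=\sqrt{\mu^2-\lambda^2}$ and $\Sigma=\{M\in\mathbb C:|M|\le\mu,\ \operatorname{Re}M\ge\lambda\}$. For $\rho\ge0$ let
$$q(\rho)=\rho\gamma+\max_{M\in\Sigma}\big|1-\rho(\alpha+i\alpha')(1-M)\big|.$$

Representing operator classes by plane sets is the idea of scaled relative graphs [21]. The number $q(\rho)$ is continuous in all its parameters. Also, $q(\rho)<1$ implies $\mu<1$, as one sees by taking $M=\mu$.

We use the following known facts. The projection $P_K$ onto a nonempty closed convex set satisfies $(y-P_Ky,P_Ky-p)\ge0$ for all $p\in K$, and both $P_K$ and $I-P_K$ are nonexpansive. By the Kirszbraun–Valentine theorem [22], a Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant.

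**Lemma 2.1** Let $\rho>0$ and $\theta=\sqrt{1-2\rho\alpha+\rho^2\beta^2}$.

(1) If $\mu(\alpha-\rho\beta^2)\ge\lambda\beta\theta$, in particular if $\lambda=-\mu$, then $q(\rho)=\theta+\rho(\beta\mu+\gamma)$. Otherwise
$$q(\rho)=\rho\gamma+\big[1-2\rho(\alpha(1-\lambda)-\alpha'\lambda')+\rho^2\beta^2(1-2\lambda+\mu^2)\big]^{1/2}.$$

(2) The set $\{\rho>0:q(\rho)<1\}$ is nonempty if and only if $\gamma<\Gamma$, where
$$\Gamma=\begin{cases}\alpha-\beta\mu,&\beta\lambda\le\alpha\mu,\\ \alpha(1-\lambda)-\alpha'\lambda',&\beta\lambda>\alpha\mu.\end{cases}$$
It is then an interval with left endpoint $0$.

**Proof** Put $\tau=\rho(\alpha+i\alpha')$, so that $|1-\tau|=\theta$. Part (1) is immediate if $\theta=0$. If $\theta>0$, the maximum of $|1-\tau+\tau M|$ on the disc $|M|\le\mu$ is $\theta+\rho\beta\mu$. It is attained at a point with real part $\mu(\alpha-\rho\beta^2)/(\beta\theta)$. If this point is not in $\Sigma$, the maximum over $\Sigma$ is attained at an endpoint of its circular arc, namely $\lambda-i\lambda'$. This proves (1).

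In the same way, $\Gamma=\min_{M\in\Sigma}\operatorname{Re}[(\alpha+i\alpha')(1-M)]$. Hence $q(\rho)=1-\rho(\Gamma-\gamma)+O(\rho^2)$. Since $q$ is convex in $\rho$, (2) follows. ∎

The rate statement will involve the inequality
$$\rho\,[\alpha\lambda'+\alpha'(\lambda-\mu^2)]<\lambda'.\tag{2.2}$$

**Lemma 2.2** Let $\rho>0$, $\alpha<\beta$ and $|\lambda|<\mu<1$. There are $c,l,k,\kappa>0$ with $l+k=q(\rho)-\rho\gamma$ and
$$\kappa l\ge c(1-c),\qquad kc^2\ge\kappa(1-l)^2,\tag{2.3}$$
which have the following properties.

(1) If $r,e\in H$, $\|e\|\le\mu\|r\|$ and $(e,r)\ge\lambda\|r\|^2$, then $\zeta=r-e$ satisfies
$$l^{-1}\|r-c\zeta\|^2+\kappa\|\zeta\|^2\le(l+k)\|r\|^2.\tag{2.4}$$

(2) If $u,y\in H$, $\|u\|\le\beta\|y\|$ and $(u,y)\ge\alpha\|y\|^2$, then $\|\rho u-cy\|^2\le k\kappa\|y\|^2$.

(3) If (2.2) holds, then $c<1$.

**Proof** Let $\tau=\rho(\alpha+i\alpha')$, and let $\zeta_0$ be a point of $\Omega=1-\Sigma$ farthest from $1/\tau$. Then $\zeta_0$ is an extreme point, so $|\zeta_0-1|=\mu$, and $\zeta_0-1/\tau$ is an outer normal to $\Omega$ at $\zeta_0$. Since $\operatorname{Im}(1/\tau)<0$, symmetry gives $\operatorname{Im}\zeta_0\ge0$. The only real extreme point is $1-\mu$, where the normal is real. Thus $\operatorname{Im}\zeta_0>0$.

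Both $1/\zeta_0$ and $\tau$ have positive real part. Hence the open segment between them meets the real axis at some $c>0$. Put
$$l=|1-c\zeta_0|,\qquad k=|\zeta_0|\,|\tau-c|,\qquad \kappa=|\tau-c|/|\zeta_0|.$$
Then $l+k=|1-\tau\zeta_0|=q(\rho)-\rho\gamma$ and $kc^2/\kappa=|c\zeta_0|^2\ge(1-l)^2$. The identity $k\kappa=\rho^2\beta^2-2c\rho\alpha+c^2$ gives (2).

For $\zeta\in\mathbb C$, completing the square gives
$$\Phi(\zeta):=l^{-1}|1-c\zeta|^2+\kappa|\zeta|^2=L|\zeta-h|^2+L',\qquad h=\frac{c}{c^2+\kappa l},$$
with real constants $L>0$ and $L'$. By the Cauchy–Schwarz inequality,
$$|1-\tau\zeta|^2\le\big(|1-c\zeta|+\sqrt{k\kappa}\,|\zeta|\big)^2\le(l+k)\Phi(\zeta),$$
with equality at $\zeta_0$, where $\Phi(\zeta_0)=l+k$. The gradients of the outer expressions therefore agree at $\zeta_0$. So $\zeta_0-h$ is a positive multiple of $\zeta_0-1/\tau$, and is an outer normal to $\Omega$. Consequently
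$$\zeta_0-h=a_1(\zeta_0-1)+a,\qquad a_1,a\ge0,$$
where $a=0$ unless $\operatorname{Re}\zeta_0=1-\lambda$. Comparing imaginary parts gives $a_1=1$, and then $a=1-h$. Thus $h\le1$, which is the first inequality of (2.3).

The left side of (2.4) equals $L\|\zeta-hr\|^2+L'\|r\|^2$, and
$$\|\zeta-hr\|^2=\|ar-e\|^2\le(a^2-2a\lambda+\mu^2)\|r\|^2=|\zeta_0-h|^2\|r\|^2.$$
This proves (1).

If $h=1$, then $c(1-c)=\kappa l>0$, so $c<1$. Otherwise $\zeta_0=1-\lambda+i\lambda'$ and
$$c=\frac{\rho\alpha'(1-\lambda)+\rho\alpha\lambda'}{\rho\alpha'(1-2\lambda+\mu^2)+\lambda'}.$$
In this case $c<1$ is equivalent to (2.2). ∎

The next lemma adapts to a cone, possibly without interior, the principle that lower semicontinuous monotone mappings are single-valued (Kenderov [23]).

**Lemma 2.3** Let the problem be of class $(\alpha,\beta,\gamma,\lambda,\mu)$ with $\mu<1$, and let $V$ be the closure of the subspace $K-K$. If $g(x)\in K$, then $P_VT(x)$ is a single point.

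**Proof** Let $u,u'\in T(x)$ and $y\in D$. Choose $u''\in T(y)$ with $\|u''-u\|\le\beta\|z(y)-z(x)\|$. Using $(u''-u',z(y)-z(x))\ge0$, and then interchanging $u$ and $u'$, we get
$$|(u-u',z(y)-z(x))|\le\beta\|z(y)-z(x)\|^2.$$
For $p_1,p_2\in K$ and $t>0$, choose $y_j\in D$ with $g(y_j)=g(x)+tp_j$. Then $(u-u',z(y_1)-z(y_2))=O(t^2)$. The vector $z(y_1)-z(y_2)$ differs from $t(p_1-p_2)$ by an element of $V$ of norm at most $\mu t\|p_1-p_2\|$.

Put $d=P_V(u-u')$, divide by $t$ and let $t\to0$. We obtain $|(d,p_1-p_2)|\le\mu\|d\|\|p_1-p_2\|$. By density, $\|d\|^2\le\mu\|d\|^2$, so $d=0$. ∎

Now fix $s\in(0,1)$. Let $W$ be the space of sequences $(x_n)_{n\in\mathbb Z}$ in $H$ with
$$\|x\|_s^2=\sum_ns^{-2n}\|x_n\|^2<\infty.$$
The transform $\hat x(\omega)=\sum_nx_n(s\omega)^{-n}$ is a square integrable function on $|\omega|=1$ with values in the complexification $H_{\mathbb C}$. On $H_{\mathbb C}$ we write $(\cdot,\cdot)$ for the real part of the Hermitian product. The sign $\int$ denotes the mean over the unit circle. Parseval's identity reads $\int(\hat x,\hat y)=\sum_ns^{-2n}(x_n,y_n)$, and $(x_{n+j})_n$ has transform $(s\omega)^j\hat x$. Put
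$$\delta=1-s\omega,\qquad \Delta(\omega)=(1-s\omega)(1-s/\omega),$$
so that $\Delta=|\delta|^2$ on the circle.

**Definition 2.3** A rational function $\Pi$ is *admissible* if it has no pole in $s\le|\omega|\le1/s$, it vanishes at $s$ and $1/s$, and its Laurent coefficients $\pi_j$ in this annulus are real, with $\pi_j\le0$ for $j\ne0$.

The following inequalities are of a known kind (see [15, 17, 18]). We prove the form we need.

**Lemma 2.4** Let $\Pi$ be admissible and $x,y\in W$.

(1) If $\Pi(1/\omega)=\Pi(\omega)$ and $\|y_n-y_j\|\le\|x_n-x_j\|$ for all $n,j$, then $\int\Pi\,(\|\hat x\|^2-\|\hat y\|^2)\ge0$.

(2) Suppose that $(y_n,x_n-x_j)\ge\psi_n-\psi_j$ for all $n,j$, where the $\psi_n$ are real and $\sum_ns^{-2n}|\psi_n|<\infty$. Then $\int(\hat y,\Pi\hat x)\ge0$.

**Proof** The two zeros of $\Pi$ give $\pi_0=\sum_{j\ne0}|\pi_j|s^{-j}=\sum_{j\ne0}|\pi_j|s^j$. In case (1) it follows that
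$$\Pi(\omega)=\sum_{j\ge1}|\pi_j|s^{-j}|1-(s\omega)^j|^2\qquad(|\omega|=1),$$
and we apply Parseval's identity to each term. In case (2),
$$\int(\hat y,\Pi\hat x)=\sum_{j\ne0}|\pi_j|s^{-j}\sum_ns^{-2n}(y_n,x_n-x_{n+j})\ge\sum_{j\ne0}|\pi_j|(s^{-j}-s^j)\sum_ns^{-2n}\psi_n=0.\qquad∎$$

We next construct the multipliers.

**Lemma 2.5** Let $c,l,k,\kappa>0$ satisfy (2.3), and suppose that
$$\sigma:=s-l-k>0,\qquad c(1-s^2)<1-ls.\tag{2.5}$$
There are rational functions $X,Z$ without poles on the unit circle such that:

(1) $X>0$ on the circle, $X(1/\omega)=X(\omega)$, and $\Delta/X$ and $\Delta Z$ are admissible;

(2) for $|\omega|=1$, $r,\zeta\in H_{\mathbb C}$ and $d=Z(\omega)(\zeta-\delta r)$,
$$F(r,\zeta,d):=s\|r\|^2-\frac{\|r-c\zeta\|^2}{l}+\kappa\Big(\frac1X-1\Big)\|\zeta\|^2+2(\delta r-c\zeta,d)+(kX+\sigma)\|d\|^2\le0.$$

**Proof** *Step 1: the choice of $X$.* Put $E=kc^2/\kappa$, $J=1/s-l>0$ and $\Lambda=E-kJ$. Expansion gives
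$$(\omega-l)(1/\omega-l)-kJ=(l/s)\Delta(\omega)+\sigma J.$$
Taking $\omega=1$ and using (2.3), we see that $\Lambda>0$. Define
$$X=\frac{(\omega-l)(1/\omega-l)-kJ}{\Lambda}=\frac{(l/s)\Delta+\sigma J}{\Lambda}\quad\text{if }c<1,\qquad X=1\quad\text{if }c\ge1.\tag{2.6}$$
Then $X$ is symmetric and is positive on the circle.

*Step 2: a null vector of $F$.* Fix $|\omega|=1$, and regard $F$ as a Hermitian form in three independent scalars. With $b=r-c\zeta$ and $Y=\kappa(1/X-1)/c^2$, it becomes
$$s|r|^2-|b|^2/l+Y|r-b|^2+2\operatorname{Re}[(b-s\omega r)\bar d\,]+(kX+\sigma)|d|^2.$$
Its kernel is given by
$$sr+Y(r-b)=s\bar\omega d,\qquad b/l+Y(r-b)=d,\qquad b-s\omega r+(kX+\sigma)d=0.\tag{2.7}$$
Put
$$\varphi=\frac{k(1-X)}{\omega-l},\qquad r_*=\frac1\omega-\frac\varphi s,\qquad b_*=l(1-\varphi),\qquad \zeta_*=\frac{r_*-b_*}{c}.$$
We claim that $Y(r_*-b_*)=\varphi$. If $c\ge1$, both sides vanish. If $c<1$, then $Y=k(1-X)/(EX)$, and (2.6) gives
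$$r_*-b_*=\frac1\omega-l-J\varphi=\frac{EX}{\omega-l}.$$
This proves the claim. Substitution now shows that $(r,b,d)=(r_*,b_*,1)$ solves (2.7).

Define $Z$ by $1/Z=\zeta_*-\delta r_*$. The last equation of (2.7) gives $1/Z=(1-c)\zeta_*+kX+\sigma$. Therefore
$$\frac1Z=\sigma+kX\frac{\omega-l'}{\omega-l}\quad\text{if }c<1,\qquad \frac1Z=\frac{(cs-l)(\omega-l'')}{c\,\omega}\quad\text{if }c\ge1.$$
Here $l'=l-c(1-c)/\kappa\in[0,l)$ by (2.3), and $l''=(c-1)/(cs-l)\in[0,s)$ by (2.5).

*Step 3: admissibility.* The functions
$$-\omega,\qquad -\frac1{\omega-a}\quad(0\le a<s),\qquad -\frac1{a-\omega}\quad(a>1/s)\tag{2.8}$$
have nonpositive Laurent coefficients in the annulus. It suffices to check that $\Delta/X$ and $\Delta Z$ vanish at $s$ and $1/s$, and that each is a real constant plus a nonnegative combination of such functions.

Let $c\ge1$. The assertion is clear for $\Delta/X=\Delta$. The function $\Delta Z$ is a positive multiple of $(1-s\omega)(\omega-s)/(\omega-l'')$. Its residue at $l''$ and its leading coefficient at infinity are negative, as required.

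Let $c<1$. The quadratic $\omega X(\omega)$ has negative leading coefficient, is negative at $0$ and $l$, and is positive at $s$ and $1/s$. Its roots thus satisfy $0<a_1<s$ and $a_2>1/s$. The cubic
$$B(\omega)=\sigma\omega(\omega-l)+k(\omega-l')\,\omega X(\omega)$$
has negative leading coefficient, and
$$B(0)\ge0,\qquad B(l)<0,\qquad B(s)>0,\qquad B(1/s)>0.$$
Its roots thus satisfy $0\le\omega_1<l<\omega_2<s$ and $\omega_3>1/s$. Since $Z=\omega(\omega-l)/B$, the function $Z$ has no pole on the circle. Moreover, $\Delta/X$ and $\Delta Z$ are positive multiples of
$$\frac{(\omega-s)(1/s-\omega)}{(\omega-a_1)(a_2-\omega)}\qquad\text{and}\qquad\frac{(\omega-l)(\omega-s)(1/s-\omega)}{(\omega-\omega_1)(\omega-\omega_2)(\omega_3-\omega)}.$$
Both are bounded at infinity. By the ordering of the roots, their partial fractions are positive multiples of functions in (2.8). This proves (1).

*Step 4: the sign of $F$.* Let $d=Z(\omega)(\zeta-\delta r)$ and $r'=r-r_*d$. Then
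$$(r,\zeta,d)=(r_*d,\zeta_*d,d)+(r',\delta r',0).$$
By Step 2, $F(r,\zeta,d)=N\|r'\|^2$, where $N=F(1,\delta,0)$. Since $|1-c\delta|^2=1-c+cs^2-c(1-c)|\delta|^2$, we have
$$lN=ls-(1-c+cs^2)+c(1-c)|\delta|^2+\kappa l(1/X-1)|\delta|^2.$$
If $c\ge1$, this is negative by (2.5). If $c<1$, then (2.6) gives
$$\kappa l|\delta|^2/X\le\kappa s\Lambda\le skc^2\le cs(s-l).$$
Together with $c(1-c)\le\kappa l$, this yields
$$lN\le ls-(1-c+cs^2)+cs(s-l)=-(1-c)(1-ls)<0.\qquad∎$$

The next lemma is the main estimate. Its hypothesis on $v_n$ involves only consecutive terms, which is what allows $A$ to have nonconvex values.

**Lemma 2.6** Assume (2.3) and (2.5), and let $0\le\gamma_0<\sigma$. Let $K$ be any nonempty closed convex subset of $H$. Given sequences $z_n^0,u_n^0,v_n^0$ $(n\ge0)$ in $H$, put
$$r_n^0=z_n^0-P_K(z_n^0-u_n^0-v_n^0),\qquad \zeta_n^0=z_n^0-z_{n+1}^0.$$
Suppose that every pair $(r_n^0,\zeta_n^0)$ satisfies (2.4), and that for all $n,j\ge0$,
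$$\|u_n^0-u_j^0-c(z_n^0-z_j^0)\|^2\le k\kappa\|z_n^0-z_j^0\|^2,\qquad\|v_n^0-v_{n+1}^0\|\le\gamma_0\|r_n^0\|.$$
Then $\|r_n^0\|\le Cs^n\|r_0^0\|$, where $C$ depends only on $c,l,k,\kappa,\gamma_0,s$.

**Proof** All constants $C_j$ below depend only on these six numbers. If $r_0^0=0$, the hypotheses force all the sequences to be constant, so assume $r_0^0\ne0$.

The left side of (2.4) is minimized at $\zeta=hr$, where $h=c/(c^2+\kappa l)$, and its minimum is a fixed multiple of $\|r\|^2$. Since (2.4) holds for $(r_0^0,\zeta_0^0)$, it holds for every pair $(r,hr)$.

Extend $z_n^0\mapsto u_n^0-cz_n^0$ to a $\sqrt{k\kappa}$-Lipschitz mapping $S:H\to H$, and put $Q=I-P_K$.

*Step 1: a family of recursions.* Let $r=(r_n)_{n\in\mathbb Z}$ be any sequence vanishing for $n<0$. Set
$$(\zeta_n,a_n)=\begin{cases}(\zeta_n^0,\ v_n^0-v_{n+1}^0),&\text{if }n\ge0\text{ and }r_n=r_n^0,\\ (hr_n,\ 0),&\text{otherwise},\end{cases}$$
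and define
$$z_n=z_0^0-\sum_{j<n}\zeta_j,\qquad y_n=(1-c)z_n-S(z_n)-v_0^0+\sum_{j<n}a_j,$$
$$t_n=S(z_n)-S(z_{n+1}),\qquad \nu_n=Qy_n-Qy_{n+1}.$$
No continuity in $r$ will be needed. Each pair $(r_n,\zeta_n)$ satisfies (2.4), and
$$\|a_n\|\le\gamma_0\|r_n\|,\qquad\|t_n\|\le\sqrt{k\kappa}\,\|\zeta_n\|,\qquad y_n-y_{n+1}=(1-c)\zeta_n-t_n-a_n.$$
Thus $\zeta_n,a_n,t_n,\nu_n$ have norm at most $C_1\|r_n\|$, and they depend only on $r_0,\dots,r_n$. For $\varepsilon\in[0,1]$ define
$$(L_\varepsilon r)_{n+1}=r_{n+1}-(r_n-c\zeta_n-t_n-a_n)+\varepsilon\nu_n\qquad(n\in\mathbb Z).$$
For $r=r^0$, extended by zero, we have $y_n=z_n^0-u_n^0-v_n^0$ and $r_n^0=u_n^0+v_n^0+Qy_n$ for $n\ge0$. Hence
$$(L_1r^0)_0=r_0^0,\qquad (L_1r^0)_n=0\quad(n\ne0).\tag{2.9}$$

*Step 2: an a priori estimate.* We show that
$$\|r\|_s\le C_2\|L_\varepsilon r\|_s\qquad\text{whenever }r\in W\text{ and }\varepsilon\in[0,1].\tag{2.10}$$
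Put $f=L_\varepsilon r\in W$ and $\sigma_0=\sigma-\gamma_0^2/\sigma>0$. By (2.4) and the bound on $a_n$,
$$\sigma_0\|r\|_s^2\le\int\Big[s\|\hat r\|^2-\frac{\|\hat r-c\hat\zeta\|^2}{l}-\kappa\|\hat\zeta\|^2-\frac{\|\hat a\|^2}{\sigma}\Big].\tag{2.11}$$

If a sequence $x$ has differences $x'_n=x_n-x_{n+1}$ in $W$, then it has a limit $x_\infty$. The sequence $x_n-x_\infty=\sum_{j\ge0}x'_{n+j}$ belongs to $W$ and has transform $\widehat{x'}/\delta$, because the shift by $j$ has norm $s^j$.

We may therefore apply Lemma 2.4(1), with $\Pi=\Delta/X$, to $\sqrt{k\kappa}(z_n-z_\infty)$ and $S(z_n)-S(z_\infty)$. This gives
$$0\le\int\Big[\frac{\kappa\|\hat\zeta\|^2}{X}-\frac{\|\hat t\|^2}{kX}\Big].\tag{2.12}$$

Next put $p_n=y_n-\varepsilon Qy_n=P_Ky_n+(1-\varepsilon)Qy_n$ and
$$N_n=Qy_n-Qy_\infty,\qquad\psi_n=(Qy_\infty,P_Ky_\infty-P_Ky_n)+\tfrac12(1-\varepsilon)\|N_n\|^2\ge0.$$
The inequalities $(Qy_n,P_Ky_n-P_Ky_j)\ge0$ and $2(N_n,N_n-N_j)\ge\|N_n\|^2-\|N_j\|^2$ give
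$$(N_n,p_n-p_j)\ge\psi_n-\psi_j.$$
Letting $j\to\infty$ shows that $\psi_n\le(N_n,p_n-p_\infty)$, so $\sum_ns^{-2n}\psi_n<\infty$. Lemma 2.4(2), with $\Pi=\Delta Z$, now gives $\int(\varepsilon\hat\nu,Z\widehat{p'})\ge0$, where $p'_n=p_n-p_{n+1}$.

By the definition of $L_\varepsilon$,
$$\varepsilon\hat\nu=\delta\hat r-c\hat\zeta-\hat t-\hat a+s\omega\hat f,\qquad\widehat{p'}=\hat\zeta-\delta\hat r-s\omega\hat f.$$
Put $d=Z(\omega)(\hat\zeta-\delta\hat r)$. Since $Z$ is bounded on the circle, we obtain
$$0\le\int2(\delta\hat r-c\hat\zeta-\hat t-\hat a,d)+C_3\|f\|_s(\|r\|_s+\|f\|_s).\tag{2.13}$$

Add (2.11)–(2.13), and use
$$-2(\hat t,d)-\frac{\|\hat t\|^2}{kX}\le kX\|d\|^2,\qquad-2(\hat a,d)-\frac{\|\hat a\|^2}{\sigma}\le\sigma\|d\|^2.$$
The resulting integrand is $F(\hat r,\hat\zeta,d)$, which is nonpositive by Lemma 2.5. Hence $\sigma_0\|r\|_s^2\le C_3\|f\|_s(\|r\|_s+\|f\|_s)$, and (2.10) follows.

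*Step 3: removal of the assumption $r\in W$.* Write $\|r\|_{s,N}^2=\sum_{n=0}^Ns^{-2n}\|r_n\|^2$. Call $\varepsilon$ *good* if there is a finite constant $C'$ such that
$$\|r\|_{s,N}\le C'\|L_\varepsilon r\|_{s,N}$$
for all $N$ and all sequences $r$ vanishing for $n<0$.

For a good $\varepsilon$ one may always take $C'=C_2$. Indeed, continue $r_0,\dots,r_N$ recursively to a sequence $\tilde r$ with $(L_\varepsilon\tilde r)_n=0$ for $n>N$. Goodness gives $\tilde r\in W$. Then (2.10) yields
$$\|r\|_{s,N}\le\|\tilde r\|_s\le C_2\|L_\varepsilon\tilde r\|_s=C_2\|L_\varepsilon r\|_{s,N}.$$

By (2.4) and the Cauchy–Schwarz inequality,
$$\|r_n-c\zeta_n-t_n-a_n\|\le(l+k+\gamma_0)\|r_n\|.$$
Since $l+k+\gamma_0<s$, the value $0$ is good. Furthermore,
$$\|L_\varepsilon r-L_{\varepsilon'}r\|_{s,N}\le C_1s^{-1}|\varepsilon-\varepsilon'|\,\|r\|_{s,N}.$$
So every $\varepsilon'\in[0,1]$ within $s/(2C_1C_2)$ of a good value is good. After finitely many steps we find that $1$ is good. By (2.9), $s^{-N}\|r_N^0\|\le C_2\|r_0^0\|$ for every $N$. ∎

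## 3 Iterative algorithms and their exact convergence condition

We now apply these lemmas to the algorithm of Li and Ding, and then to its relaxed form.

**Algorithm 3.1** [6, 7] Fix $\rho>0$, $x_0\in D$, $u_0\in T(x_0)$ and $v_0\in A(x_0)$. For $n\ge0$ choose $x_{n+1}\in D$, $u_{n+1}\in T(x_{n+1})$ and $v_{n+1}\in A(x_{n+1})$ such that
$$g(x_{n+1})=m(x_n)+P_K[g(x_n)-m(x_n)-\rho(u_n+v_n)],\tag{3.1}$$
$$\|u_{n+1}-u_n\|\le d_H(T(x_{n+1}),T(x_n)),\qquad\|v_{n+1}-v_n\|\le d_H(A(x_{n+1}),A(x_n)).\tag{3.2}$$

The right side of (3.1) lies in $K\subset g(D)$. The selections (3.2), which go back to Nadler [24], exist by compactness.

**Theorem 3.1** Let problem (2.1) be of class $(\alpha,\beta,\gamma,\lambda,\mu)$, and suppose that
$$q(\rho)<1.$$
Then, for any sequences generated by Algorithm 3.1, there is a solution $(x^*,u^*,v^*)$ of (2.1) such that
$$\|g(x_n)-g(x^*)\|+\|u_n-u^*\|+\|v_n-v^*\|\le Cs^n\|g(x_1)-g(x_0)\|.\tag{3.3}$$
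Here $s\in(0,1)$ and $C$ depend only on $\alpha,\beta,\gamma,\lambda,\mu,\rho$.

If in addition $\lambda=-\mu$ or (2.2) holds, then (3.3) is valid for every $s\in(q(\rho),1)$, with $C$ depending also on $s$.

**Proof** Increasing $\beta$ or $\mu$, or decreasing $\lambda$, enlarges the class. A sufficiently small change preserves $q(\rho)<1$. It also preserves (2.2), and $q(\rho)<s$ for a prescribed $s$, when these hold.

If $\lambda=-\mu$, first increase $\beta$ and $\mu$ slightly while keeping $\lambda=-\mu$. Then $\lambda'=0$ and $\alpha'(\lambda-\mu^2)<0$, so (2.2) holds. In all cases, a further small increase of $\beta$ and $\mu$ lets us assume that $\alpha<\beta$ and $|\lambda|<\mu<1$.

Take $c,l,k,\kappa$ from Lemma 2.2, and put $\gamma_0=\rho\gamma$. Every $s\in(q(\rho),1)$ satisfies $s-l-k>\gamma_0$. Since $l<1$, condition (2.5) holds when $s$ is close to $1$. Under (2.2) we have $c<1$, and (2.5) holds for every $s\in(q(\rho),1)$, because $c(1-s^2)<1-s^2<1-ls$. Fix such an $s$.

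Write $w_n=g(x_n)$, $z_n=z(x_n)$ and $r_n=w_n-w_{n+1}$, and let $V$ be as in Lemma 2.3. For $n\ge1$ we have $w_n\in K$ and $z_n\in V$. By Lemma 2.3 and Definition 2.1(1), for all $n,j\ge1$,
$$\|P_Vu_n-P_Vu_j\|\le\beta\|z_n-z_j\|,\qquad(P_Vu_n-P_Vu_j,z_n-z_j)\ge\alpha\|z_n-z_j\|^2.$$
Since $P_K=P_KP_V$, equation (3.1) gives
$$r_n=z_n-P_K(z_n-\rho P_Vu_n-\rho v_n).$$
Moreover, $z_n-z_{n+1}=r_n-e_n$, where $e_n=m(x_n)-m(x_{n+1})$ satisfies $\|e_n\|\le\mu\|r_n\|$ and $(e_n,r_n)\ge\lambda\|r_n\|^2$. Finally, (3.2) gives
$$\|u_n-u_{n+1}\|\le\beta(1+\mu)\|r_n\|,\qquad\|v_n-v_{n+1}\|\le\gamma\|r_n\|\qquad(n\ge0).\tag{3.4}$$

By Lemma 2.2, the sequences $z_n$, $\rho P_Vu_n$, $\rho v_n$ $(n\ge1)$ satisfy the hypotheses of Lemma 2.6. Hence $\|r_n\|\le Cs^{n-1}\|r_1\|$ for $n\ge1$. From (3.1) and (3.4) we also get
$$\|r_1\|\le[\mu+(1+\rho\beta)(1+\mu)+\rho\gamma]\,\|r_0\|.$$
Summing these estimates and using (3.4), we find that $w_n,u_n,v_n$ converge to limits $w^*,u^*,v^*$ at the rate (3.3).

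Since $w^*\in K\subset g(D)$, there is $x^*\in D$ with $g(x^*)=w^*$. Then $m(x_n)\to m(x^*)$, and
$$\operatorname{dist}(u^*,T(x^*))\le\|u^*-u_n\|+\beta\|z_n-z(x^*)\|\to0.$$
Thus $u^*\in T(x^*)$, and likewise $v^*\in A(x^*)$. Passing to the limit in (3.1) gives $z(x^*)=P_K[z(x^*)-\rho(u^*+v^*)]$, that is,
$$z(x^*)\in K,\qquad(u^*+v^*,y-z(x^*))\ge0\quad\text{for all }y\in K.\tag{3.5}$$
Taking $y=0$ and $y=2z(x^*)$ gives $(z(x^*),u^*+v^*)=0$. Then (3.5) shows that $u^*+v^*\in K^*$. ∎

**Theorem 3.2** For any constants as in Definition 2.1 and any $\rho>0$, there is a problem of class $(\alpha,\beta,\gamma,\lambda,\mu)$ in the Euclidean plane for which Algorithm 3.1, started at $0$, satisfies
$$\|g(x_{n+1})-g(x_n)\|=\rho\,q(\rho)^n.$$
Consequently, $\{g(x_n)\}$ converges for all problems of the class and all runs of the algorithm if and only if $q(\rho)<1$. No $s<q(\rho)$ is valid in (3.3) for the whole class.

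**Proof** Let $M\in\Sigma$ attain the maximum in Definition 2.2, and let $\phi$ be an argument of $1-\rho(\alpha+i\alpha')(1-M)$, chosen arbitrarily if this number is zero. Take $H=D=K=\mathbb C$, regarded as a real space, and
$$g(x)=x,\qquad m(x)=Mx,\qquad T(x)=\{(\alpha+i\alpha')(1-M)x+1\},\qquad A(x)=\{-\gamma e^{i\phi}x\}.$$
The conditions of Definition 2.1 hold, and (3.1) becomes $x_{n+1}=q(\rho)e^{i\phi}x_n-\rho$. This gives the stated equality. The remaining assertions follow from it and Theorem 3.1. ∎

**Algorithm 3.2** Fix $\rho>0$ and $\eta\in(0,1]$, and start from $x_0\in D$ with $g(x_0)\in K$. Proceed as in Algorithm 3.1, with (3.1) replaced by
$$g(x_{n+1})=(1-\eta)g(x_n)+\eta\big\{m(x_n)+P_K[g(x_n)-m(x_n)-\rho(u_n+v_n)]\big\}.$$

**Theorem 3.3** If problem (2.1) is of class $(\alpha,\beta,\gamma,\lambda,\mu)$ and $q(\eta\rho)<1$, then every run of Algorithm 3.2 satisfies (3.3) for some solution of (2.1). Here $s<1$ and $C$ depend only on the class, $\rho$ and $\eta$. If $q(\eta\rho)\ge1$, then $\{g(x_n)\}$ diverges for some problem of the class.

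**Proof** Let $q(\eta\rho)<1$, and enlarge the class as before. Apply Lemma 2.2 with $\eta\rho$ in place of $\rho$, and put $\tilde c=c/\eta$ and $\tilde\kappa=\kappa/\eta^2$. The numbers $\tilde c,l,k,\tilde\kappa$ satisfy (2.3), since
$$\tilde\kappa l+\tilde c^2\ge c/\eta^2\ge\tilde c,\qquad k\tilde c^2/\tilde\kappa=kc^2/\kappa.$$
All the points $w_n=g(x_n)$ lie in $K$, and
$$r_n:=z_n-P_K(z_n-\rho P_Vu_n-\rho v_n)=(w_n-w_{n+1})/\eta.$$
Apply Lemma 2.2(1) to $\eta r_n$ and $e_n$, apply Lemma 2.2(2) as before, and divide both inequalities by $\eta^2$. The hypotheses of Lemma 2.6 then hold with $\tilde c,l,k,\tilde\kappa$, with $\gamma_0=\eta\rho\gamma$, and with $s$ close to $1$. The rest of the proof of Theorem 3.1 applies.

For the converse, take the example of Theorem 3.2 with step size $\eta\rho$. Since $K=H$ there, Algorithm 3.2 coincides with Algorithm 3.1 with that step size. ∎

**Remark 3.1** Theorem 3.1 contains Theorem 3.1 of [7]. There $T$ has a monotonicity modulus $\Psi(t)$, and it is assumed that $\lambda>0$, $h_0=(1-2\lambda+\mu^2)^{-1/2}\ge1$ and
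$$(1-2\rho\Psi(t)+\rho^2\beta^2)^{1/2}<k_0-h_0(\rho\gamma+\mu)\qquad(t\ge0)$$
for some $k_0<1$. Apart from the trivial case $K=\{0\}$, such a problem is of class $(\alpha,\beta,\gamma,\lambda,\mu)$ with $\alpha=\inf\Psi\ge\rho\beta^2/2$. With $\tau,\theta$ as in Lemma 2.1, the identity $1-\tau(1-M)=M+(1-\tau)(1-M)$ gives
$$q(\rho)\le\rho\gamma+\mu+\theta/h_0\le k_0/h_0<1.$$
The gain is large for ill-conditioned $T$. If $\beta=10\alpha$, then (1.1) requires $\mu<0.0051$. Theorem 3.1 allows every $\mu<0.1$, with no monotonicity of $m$, provided that $\gamma<\alpha(1-10\mu)$ and $\rho$ is small.

**Remark 3.2** Let $D=H$, $g=I$ and $m:H\to H$, let $T$ be single-valued, and assume (1)–(3) of Definition 2.1. Then Theorems 3.1 and 3.3 hold for every nonempty closed convex set $K$ and every starting point, with the quasi-variational inequality (3.5) in place of (2.1). The proofs are the same with $V=H$, and Lemma 2.3 is not needed.

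**Remark 3.3** The convergence criterion holds for all $\rho>0$, but the rate statement needs some restriction such as (2.2). Take $H=\mathbb R$, $D=K=[0,\infty)$, $g(x)=x$, $m(x)=\mu x$, $T(x)=\{\alpha(1-\mu)x+1\}$ and $A(x)=\{0\}$, with $\lambda=\mu\in(0,1)$, $\beta=\alpha$ and $\gamma=0$. For $\rho=1/(\alpha(1-\mu))$ we have $q(\rho)=0$, whereas $x_{n+1}=\mu x_n$. We do not determine the exact rate when $\lambda>-\mu$ and (2.2) fails.
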